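# On the Distributed Construction of Prescribed Spanning Trees in Sublinear Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known fast network constructors for connected networks leave the shape of their output to the scheduler. We ask how much of this freedom is needed, for protocols that have a leader, may depend on the population size $n$, and run under the uniform random scheduler. We show that one particular spanning tree, fixed up to isomorphism, can be stably constructed in $O(\sqrt{n\log n})$ parallel time, with $O(\log n)$ states per follower and a counter at the leader. This is optimal up to polylogarithmic factors: if the followers have polylogarithmically many states, every prescribed spanning tree needs $\sqrt n/\mathrm{polylog}(n)$ time, whatever the memory of the leader. For the same protocols and $\mathrm{polylog}(n)\le T\le\sqrt n/\mathrm{polylog}(n)$, the smallest family of binary spanning trees that can be reached in time $T$ has $2^{\tilde\Theta(n/T)}$ non-isomorphic members. Finally, every family of connected spanning networks that such a protocol reaches in polylogarithmic time has at least $2^{n/\mathrm{polylog}(n)}$ non-isomorphic members.

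**Keywords:** population protocol, distributed network construction, spanning tree, isomorphism class, lower bound, switching

## 1 Introduction

In a *population protocol* [AADFP06], anonymous agents interact in pairs and have no control over the order of their interactions. Under a uniform random scheduler such agents can nevertheless compute quickly. Angluin, Aspnes and Eisenstat [AAE08] showed that, given a leader, they can simulate a register machine in polylogarithmic parallel time per operation.

Michail and Spirakis [MS16] introduced *network constructors*, in which two interacting agents may also activate or deactivate the edge between them. They gave protocols for the spanning line, ring and star, all taking at least linear parallel time. They also proved an $\Omega(\log n)$ lower bound for arbitrary spanning networks. Gąsieniec, Spirakis and Stachowiak [GSS23] showed that the spanning line takes $\Theta(n\log n)$ time with high probability. The obstacle for the line is that the last edge update must involve one of a few specific pairs, and a specific pair meets once every $\Theta(n)$ time.

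Connor, Michail and Spirakis [CMS20] began the study of polylogarithmic-time construction. They proved that $k$-regular networks need $\Omega(n)$ time, whereas a spanning tree with at most $k$ children per node can be built in $O(\log n)$ time. They asked for a characterisation of the families that can be built in polylogarithmic time. Their tree protocol may output *any* tree with at most $k$ children per node. So the known slow protocols include those with a single target, and the known fast ones have exponentially many possible outputs.

Two other lines of work are related. Van der Kolk, Glover and Barabási [KGB26] study when local binding rules force a unique network, without considering assembly time. Frieze, Krivelevich and Michaeli [FKM22] study a central builder who accepts or rejects random edges online. That builder aims for a monotone property, such as containing a Hamilton cycle, and need not control the isomorphism class of the result.

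### 1.1 Our Approach

We ask: *how many different networks must a fast constructor be allowed to output, and how fast can it be if it is allowed only one?*

The *width* of a protocol is the largest number of distinct states present together in a reachable configuration. Width never exceeds the number of states, and a leader with unlimited memory adds only one to it. Our lower bounds depend only on width, and they allow edges to be deactivated.

1. There is a tree $G_n$, with one node of degree $\Theta(\sqrt{n\log n})$, that can be stably constructed in $O(\sqrt{n\log n})$ time with width $O(\log n)$ (Theorem 1).
2. With polylogarithmic width $s$, every prescribed tree needs $\Omega(\sqrt{n/s}/\log n)$ time, whatever its degrees (Theorem 3).
3. For $C\log^2n\le T\le n$, a protocol with $O(\log n)$ states and time $O(T)$ can confine its output to $2^{O(n\log^3 n/T)}$ binary trees (Theorem 2). With width $s$, at least $2^{\Omega(n/(T\log^2 n))}$ are necessary whenever $T(s+T)\log^3n\le cn$ (Theorem 4).
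4. In polylogarithmic time and with width $n^{1/2-\Omega(1)}$, at least $2^{n/\mathrm{polylog}(n)}$ outputs are necessary for *every* family of connected spanning networks (Theorem 5). This is a general necessary condition for the characterisation sought in [CMS20].

To our knowledge, no prescribed connected spanning network was previously known to be constructible in $o(n)$ time. We also know of no earlier lower bound above $\Omega(\log n)$ that covers all prescribed trees.

A last-edge argument does not give these lower bounds, because a symmetric tree can offer linearly many equivalent places for its last edge. We instead consider the last $\Theta(n/T)$ edges together. Many of them are attached to nodes that the protocol cannot distinguish from many other nodes. Exchanging the roles of such nodes preserves probability, and we show that it often changes the output.

Several tools are borrowed. Our protocols use the idea of absorption, familiar from embedding spanning trees in random graphs [Mon19]. The double counting is an instance of the switching method [MW90]. Lemma 5 starts from a weak form of Krasikov's theorem on moving branches of a tree [Kra91], which we prove directly. The Appendix uses Erdős's antichain argument [Erd45] and the stabiliser chain of a bounded-degree graph, as in [Luk82].

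Section 2 gives the definitions, Section 3 the protocols and Section 4 the lower bounds. Section 5 lists open problems. Two counting lemmas are proved in the Appendix.

## 2 Preliminaries and Definitions

### 2.1 The model

A network constructor on a set $V$ of $n$ nodes has a finite state set $Q$ and a transition function
$$\delta:Q\times Q\times\{0,1\}\to Q\times Q\times\{0,1\}.$$
Both may depend on $n$. Initially all edges are inactive (state $0$), one node is the *leader*, and all other nodes, the *followers*, share one state.

In each *step* the scheduler picks an ordered pair of distinct nodes, the initiator and the responder, independently and uniformly. Then $\delta$ updates their states and the state of their edge. The rules of our own protocols apply in either order. *Time* is the number of steps divided by $n$.

All networks are spanning, so the output is the graph of active edges on $V$. An execution has *stabilised* once this graph never changes again. An execution is *fair* if every configuration reachable in one step from a configuration that occurs infinitely often also occurs infinitely often.

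Logarithms are to base 2 and $n$ is sufficiently large. We write $c$ and $C$ for sufficiently small and sufficiently large positive constants. "With high probability" (w.h.p.) means with probability $1-n^{-a}$ for any chosen constant $a$, on which the other constants may depend.

We use the following form of Chernoff's bound. A sum of independent variables in $[0,b]$ reaches a value $R$, where $R$ is at least six times its mean, with probability at most $2^{-R/b}$.

### 2.2 Problem definitions

A *shape* is an isomorphism class of graphs on $n$ nodes. For a family $\mathscr G$, we write $|\mathscr G|$ for its number of shapes.

*Prescribed Spanning Tree.* Choose one tree $G$ on $n$ nodes in advance, and stabilise to a copy of $G$. A protocol *stably constructs* $G$ if every fair execution does so.

*Few-Shapes Spanning Network.* Given a time bound $T$, stabilise within that time to a member of a family $\mathscr G$ of connected graphs, with $|\mathscr G|$ as small as possible.

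## 3 Sublinear-time Protocols for Spanning Trees with Few Shapes

Both protocols grow a rooted binary tree according to a *template*. Followers start in the free state $F$. A node that occupies a position of the template stores the list of child subtrees, up to isomorphism, that it has not yet started. Let $\mathrm{ch}(R)$ be the list of child subtrees of the root of $R$. The *growth rule* is
$$(R\cdot\lambda,\ F,\ 0)\to(\lambda,\ \mathrm{ch}(R),\ 1),$$
where $R\cdot\lambda$ is a list with first entry $R$.

Let $R_m$ be the tree on $m$ nodes whose child subtrees are $R_{\lceil (m-1)/2\rceil}$ and $R_{\lfloor (m-1)/2\rfloor}$, with empty trees omitted. It has depth $O(\log m)$, and at most two subtree sizes occur at each depth. Growing it therefore uses $O(\log m)$ states.

**Lemma 1.** *Let $r\ge1$. Each of the following happens within $O((n/r)\log n)$ time w.h.p.*

*(a) Once the root is occupied, a given set of template positions of depth $O(\log n)$ becomes occupied, unless the number of free nodes falls below $r$.*

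*(b) If at every step at least $r$ nodes are ready to accept a free node, all free nodes are accepted.*

*Proof.* A position of depth $d$ is filled after at most $2d$ successive interactions, each between a specified node and any free node. In (b), each free node needs one interaction with any ready node. In both cases the awaited interaction has probability at least $2r/n^2$ per step. Apply Chernoff's bound and a union bound. ∎

### 3.1 A Prescribed Spanning Tree

Let $r=\lceil\sqrt{n\log n}\,\rceil$ and $m=n-3r-1$. The root of $G_n$ has $2r+1$ children. One is the root of a copy of $R_m$, called the *skeleton*. The other $2r$ are *sockets*. Exactly $r$ sockets have a single leaf child, and the other $r$ have none.

While the skeleton grows, the $r$ spare nodes keep the supply of free nodes large. When the spare nodes are attached, the $r$ spare sockets keep the supply of places large. The choice of sockets does not affect the shape.

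**Protocol 1 (Socket Tree).** The leader starts in state $L_0$, and $\tau=Cr$. Every node also has a *go* bit. The leader sets it on reaching $L_\tau$, and it is passed on in every interaction.

$$
\begin{array}{lll}
1.&(L_i,F,0)\to(L_{i+1},O_0,1)&\text{for } i<2r\\
2.&(L_{2r},F,0)\to(L_{2r+1},\mathrm{ch}(R_m),1)\\
3.&(L_i,q,e)\to(L_{i+1},q,e)&\text{for } 2r<i<\tau \text{ and all } q,e\\
4.&(R\cdot\lambda,F,0)\to(\lambda,\mathrm{ch}(R),1)\\
5.&(O_0,F,0)\to(O_1,E,1)&\text{if the socket has its go bit}\\
6.&(R\cdot\lambda,E,0)\to(\lambda,\mathrm{ch}(R)^*,1)\\
7.&(\lambda^*,O_1,1)\to(\lambda,O_0,0)
\end{array}
$$

In rules 4 and 6 the first node may carry a star, which it keeps. Rules 6 and 7 repair executions in which the sockets open too early. The skeleton takes a node from a socket, and that node later drops its old edge.

**Lemma 2.** *Protocol 1 stably constructs $G_n$. From any reachable configuration it stabilises in $O(n^2)$ expected time.*

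*Proof.* Rules 1–3 fire $\tau$ times in total. Rules 4 and 6 each fill a position, rule 7 fires no more often than rule 6, and rule 5 uses up a free node. Each go bit is set once. So every execution has $O(n)$ effective steps. Whenever an effective step is possible, one occurs within $O(n)$ expected time.

It remains to examine a configuration with no effective step. Throughout the execution, active edges match the $O_1$ nodes bijectively with the nodes that are starred or in state $E$. Free nodes exist until rule 2 has fired, so the leader has finished and all go bits are set.

If a skeleton position were vacant, more than $r$ nodes would be in state $F$ or $E$, and rule 4 or 6 would apply. No star remains, by rule 7. Exactly $r$ followers are neither sockets nor skeleton nodes, so at least $r$ sockets are in state $O_0$. By rule 5 none of these $r$ followers is free. The graph is therefore $G_n$. ∎

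**Theorem 1.** *Protocol 1 stably constructs $G_n$ in $O(\sqrt{n\log n})$ time, w.h.p. and in expectation. The leader has $O(\sqrt{n\log n})$ states and the followers have $O(\log n)$ states, so the width is $O(\log n)$.*

*Proof.* Rules 1 and 2 finish in $O(r)$ time w.h.p., since at least $n/2$ nodes are free during this stage.

Until the go bit is set, at least $r$ nodes stay free. Since $(n/r)\log n\le r$, Lemma 1(a) shows that without rule 5 the skeleton is complete after a further $C_0r$ time w.h.p. Here $C_0$ does not depend on $\tau$.

The leader takes part in two steps per unit of time on average. For $\tau\ge(4C_0+3)r$, its countdown therefore lasts between $C_0r$ and $O(r)$ time w.h.p. So the skeleton is complete before any socket opens, and rule 6 never fires.

The go bit then spreads in $O(\log n)$ time w.h.p. [AAE08]. At least $r$ sockets stay open, so by Lemma 1(b) the remaining nodes attach in $O(r)$ time. For the expectation, take failure probability $n^{-2}$ and apply Lemma 2. ∎

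*Remark.* The counter can be moved into the population if a small error probability is allowed. By [AAE08], a leader and $O(1)$ further states per node can simulate polynomially many operations on a constant number of registers of value $O(n)$, w.h.p. and in $O(\log^5n)$ time each. The operations include comparison, addition, subtraction and doubling. A program with $O(\log n)$ lines can load $2r$ and $\tau$ and count them down. So $G_n$ is also constructed w.h.p. in $O(\sqrt n\log^{5.5}n)$ time with $O(\log n)$ states in total.

### 3.2 Few Binary Spanning Trees

**Protocol 2 (Tailed Tree).** Let $\ell=\lceil C\log n\rceil$, and let $r$ be a power of two with $r\ell\le n/5$. The root of the template has two subtrees: $R_{n-2r\ell-2r}$, and the complete binary tree with $r$ leaves. These $n-2r\ell$ positions form the *skeleton*. A path of $3\ell$ further positions, a *tail*, hangs from each of the $r$ leaves. The leader occupies the root, and the growth rule is the only rule.

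**Theorem 2.** *For $C\log^2 n\le T\le n$ and a suitable $r$, Protocol 2 has $O(\log n)$ states and stabilises in $O(T)$ time w.h.p. Every fair execution ends in one of $2^{O(n\log^3n/T)}$ binary spanning trees.*

*Proof.* Take $r=\Theta(n\log n/T)$. The template has $n+r\ell$ positions, so every node is eventually attached. The output is determined by the $r\ell$ vacant positions, which gives at most $(2n)^{r\ell}$ shapes.

Each effective step extends a uniformly random node among those with a nonempty list. Positions are therefore filled in the same order, in distribution, as when each is filled after an independent exponential delay of mean one, counted from the moment it heads its parent's list.

In that process, a skeleton position is filled after a sum of $O(\log n)$ delays. The $\ell$-th position of a tail is filled after a sum of at least $\ell$ delays. For large $C$, w.h.p. all sums of the first kind are below $\ell/2$ and all sums of the second kind are above it.

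So at least $r\ell$ nodes stay free until the skeleton is complete, and Lemma 1(a) applies. After that the tails hold at most $2r\ell$ nodes, so at least $r/3$ tails are never full. Lemma 1(b) finishes the proof. ∎

## 4 Time Thresholds for Networks with Few Shapes

Fix a protocol of width $s$ and an integer $T$ such that
$$T\ge\log n\qquad\text{and}\qquad T(s+T\log n)\le cn.\tag{1}$$
The hypotheses of each theorem below imply (1). A *schedule* is a sequence of $M=Tn$ steps, and $\Gamma$ is the active graph at its end. Put
$$\varepsilon=2^{-60},\qquad \Delta=12T,\qquad w=144T,\qquad j=\lfloor \varepsilon^2n/(1000T)\rfloor .$$
We make no attempt to optimise constants.

### 4.1 The Last Edges

A *cut* $t\in\{0,\dots,M\}$ divides a schedule into a *past* of $t$ steps and a *future* $\sigma$. At a given cut we use the following terms.

- $A$ is the active graph at the cut. A *class* is the set of all nodes in one state at the cut. Both depend only on the past.
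- $W$ is the set of endpoints of those edges of $A$ that are scheduled in the future.
- An edge of $\Gamma$ is *late* if it is scheduled in the future. A node is *busy* if it lies on a late edge.
- The *ports* of a class $\mathcal C$ form the set $P=\mathcal C\setminus W$, and $X$ denotes the set of its busy ports. The class is *sparse* if $|X|\le\varepsilon|P|/4$.

As $t$ increases, the number of late edges falls from $|E(\Gamma)|$ to $0$, by at most one per step. If $\Gamma$ has at least $j$ edges, the *critical cut* is the last cut with exactly $j$ late edges.

For a permutation $\pi$ of $V$, let $\pi\sigma$ be the future $\sigma$ with its nodes renamed by $\pi$.

**Lemma 3.** *Fix a past and a set $U\subseteq V$. Let $\pi$ preserve every class and fix $U$ pointwise. Suppose that $W(\sigma)\subseteq U$ and $W(\pi\sigma)\subseteq U$. Then $W(\pi\sigma)=W(\sigma)$. The late edges of $\Gamma(\pi\sigma)$ are the $\pi$-images of the late edges of $\Gamma(\sigma)$, and the other edges of the two graphs are the same.*

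*Proof.* Let $e$ be a pair scheduled in $\sigma$. If $e\subseteq U$, then $\pi e=e$. Otherwise neither $e$ nor $\pi e$ lies inside $U$, so neither is in $A$. In both cases $e$ and $\pi e$ have the same state at the cut.

The nodes $v$ and $\pi v$ also have the same state at the cut. By induction on the steps, the second execution is the $\pi$-image of the first on all nodes and all scheduled pairs. The scheduled edges of $A$ are the same in both executions, and the other edges of $A$ are untouched. ∎

If $\pi$ is uniform in a fixed group and $\sigma$ is an independent uniform future, then $\pi\sigma$ is uniform. Considering each orbit separately gives, for any set $\mathcal E$ of futures,
$$\Pr[\mathcal E]\le\max_{\sigma\in\mathcal E}\ \Pr_\pi[\pi\sigma\in\mathcal E].\tag{2}$$

**Lemma 4.** *With probability $1-O(1/n)$ the schedule is* typical, *meaning that:*

*(a) every node takes part in at most $\Delta$ steps;*

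*(b) if $\Gamma$ has between $n-1$ and $2n$ edges, then at the critical cut $|W|\le w$, and the sparse classes contain at least $j/(4\log n)$ busy ports in total.*

*Proof.* A node takes part in $2T$ steps on average, so (a) follows from Chernoff's bound.

Given a past, the expected number of future steps on edges of $A$ is at most $3T|A|/n$, where $|A|$ counts edges. So with probability $1-O(1/n)$ there are at most $18T(1+|A|/n)$ such steps, at every cut. An edge disappears only if it is scheduled, so
$$|A|\le 2n+18T(1+|A|/n).$$
Hence $|A|\le3n$ and $|W|\le w$.

Suppose the last assertion of (b) fails. Let $S$ consist of the non-sparse classes, $W$, and all busy nodes. There are at most $2j$ busy nodes, so $|S|\le w+8j/\varepsilon\le 9j/\varepsilon$. By (1), $S$ is a union of classes together with at most $j/(2\log n)$ other nodes. Given the past, there are at most $2^s(n+1)^{j/(2\log n)}\le2^{3j/2}$ such sets.

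All $j$ late edges lie inside $S$. For a fixed set of this size, the probability that at least $j$ future steps lie inside it is at most
$$\binom Mj\Big(\frac{9j}{\varepsilon n}\Big)^{2j}\le\Big(\frac{81eTj}{\varepsilon^2n}\Big)^j\le4^{-j}.$$
Summing over sets and cuts gives $(M+1)2^{-j/2}=O(1/n)$. ∎

To *split* a busy node $x$ is to create a new vertex $x^+$, called a *plug*, and to transfer the late edges of $x$ to $x^+$. Under the conditions of Lemma 3, renaming the future by $\pi$ has the effect of identifying $x^+$ with $\pi x$.

### 4.2 Prescribed Spanning Trees

Call a set of nodes of a tree $\Gamma$ *simple* if it is a union of components of $\Gamma-Z$, for some set $Z$ of at most $2\log n$ nodes. The next lemma says that if many attachments can be moved almost anywhere without changing the shape, then they are crowded into a simple set.

**Lemma 5.** *Let $\Gamma$ be a tree on $n$ nodes, and let $P$ and $X'$ be sets of nodes with $|X'|\ge2$. For each $x\in X'$, suppose we are given a nonempty set of edges at $x$ and a set $Y_x\subseteq P\setminus\{x\}$ with $|Y_x|>|P|/2$. Suppose that moving these edges from $x$ to any $y\in Y_x$ gives a tree isomorphic to $\Gamma$.*

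*Then for some $x\in X'$ there is a simple set that is disjoint from $Y_x$ and contains at least $|X'|/8-1$ nodes of $X'$.*

*Proof.* Let $H_x$ be the component of $x$ after its given edges are deleted. Write $|H_x|=n-u$, where $u\ge1$. Every $y\in Y_x$ lies in $H_x$, since the graph after the move is connected.

Suppose the $i$-th edge of the path from $x$ to $y$ divides $H_x$ into $a_i$ nodes on the side of $x$ and $b_i$ nodes on the side of $y$. Consider the polynomial obtained by summing $\xi^{\text{size of side}}$ over both sides of every edge of a tree. It is an isomorphism invariant, and the move changes it by
$$(\xi^u-1)\sum_i(\xi^{b_i}-\xi^{a_i}).$$
Hence
$$\{a_i\}=\{b_i\}\quad\text{as multisets.}\tag{3}$$

Root $\Gamma$ at a centroid $\rho$, so that every proper subtree has at most $n/2$ nodes. A *branch at $z$* is the subtree of a child of $z$. A branch at $\rho$ is *large* if it has more than $n/3$ nodes. There are at most two large branches. Call $x$ *inverted* if its given edges include the edge to its parent.

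Divide $X'\setminus\{\rho\}$ into at most four groups: the inverted nodes, the non-inverted nodes in each large branch, and the rest. Take a group of size $g\ge(|X'|-1)/4$. It suffices to find a suitable simple set containing $(g-1)/2$ of its members.

*The inverted group.* For each member $x$, the set $Y_x$ consists of proper descendants of $x$. Since $|Y_x|>|P|/2$, all members lie on one path from the root. Let $x$ be the lowest. The component of $\rho$ in $\Gamma-x$ avoids $Y_x$ and contains the other $g-1$ members.

*Any other group.* For a member $x$, let $S_x$ be the union of

- all branches at $x$, and
- at each proper ancestor $z$ of $x$, all branches that do not contain $x$ and are at least as big as the branch that does, except for large branches at $\rho$.

Going up from $x$, the subtree size at least doubles at each ancestor that contributes a branch. So there are at most $\log n$ such ancestors, and $S_x$ is simple.

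For distinct members $x$ and $x'$, looking at their lowest common ancestor shows that $x'\in S_x$ or $x\in S_{x'}$. (If that ancestor is $\rho$, neither of them lies in a large branch.) So some $S_x$ contains at least $(g-1)/2$ members.

It remains to show that $S_x\cap Y_x=\emptyset$. Suppose that $y\in Y_x$ lies in one of the chosen branches $\beta$, at a node $z$. The $u$ nodes outside $H_x$ form whole branches at $x$. So $\beta\subseteq H_x$, and $|\beta|$ is one of the $b_i$.

We also have $2|\beta|<n-u$. If $z\ne\rho$, this holds because the subtree of $z$ gives $|\beta|+u<n/2$. If $z=\rho$, it holds because $u<|\beta|\le n/3$.

Now the edges between $x$ and $z$ have $a_i<|\beta|$, by the choice of $\beta$ and since $u\ge1$. The edges between $z$ and $y$ have $a_i\ge n-u-|\beta|>|\beta|$. So $|\beta|$ is none of the $a_i$, contradicting (3). ∎

We next show that a random scheduler does not crowd the busy ports in this way. Say that $y$ *conflicts* with $x$ if the future contains a step $\{x,v\}$ with $vy\in A$, or a step $\{y,v\}$ with $vx\in A$. If two ports of one class do not conflict, Lemma 3 applies to their transposition with $U=W$.

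**Lemma 6.** *Let $K=CT\log n$. With probability $1-O(1/n)$ the following holds. If the schedule is typical and $\Gamma$ is a tree, then at the critical cut every class with $|X|\ge K$ satisfies:*

*(a) no simple set $S$ has both $|S\cap P|\le\varepsilon|P|$ and $|S\cap X|\ge|X|/20$;*

*(b) each $x\in P$ conflicts with at most $\varepsilon|P|/4$ nodes of $P$.*

*Proof.* (a) Fix a cut, a past, a class and a set $U$ of at most $w$ nodes. Let $\mathcal E$ be the set of futures for which $W=U$, $\Gamma$ is a tree of maximum degree at most $\Delta$, $|X|\ge K$, and (a) fails.

Take $\sigma\in\mathcal E$ and put $k=|X|$. Split all nodes of $X$. This gives a forest $\Phi$ with $k+1$ components and maximum degree at most $\Delta$. Let $\pi$ be a uniform permutation of $P$.

If $\pi\sigma\in\mathcal E$, then by Lemma 3 the tree $\Gamma(\pi\sigma)$ arises from $\Phi$ by identifying each $x^+$ with $\pi x$. Each of its simple sets is then the trace on $V$ of a union of components of $\Phi-Z'$, for some $Z'$ with $|Z'|\le4\log n$. The collection of all such traces does not depend on $\pi$. Its size is at most
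$$(2n+1)^{4\log n}\,2^{k+1+4\Delta\log n}=2^{k+O(T\log n)}.$$

For a fixed $S$ with $|S\cap P|\le\varepsilon|P|$, the probability that $|S\cap\pi X|\ge k/20$ is at most $2^k\varepsilon^{k/20}=4^{-k}$. By (2), $\Pr[\mathcal E]\le2^{-K+O(T\log n)}$. There are $2^{O(T\log n)}$ choices of the cut, the class and $U$, so a large $C$ suffices.

(b) Fix a past in which $A$ has maximum degree at most $\Delta$, a node $x$, and a class $\mathcal C$ with $|\mathcal C|\ge K$. One future step creates at most $\Delta+2$ conflicts between $x$ and $\mathcal C$. Summed over all $\binom n2$ pairs, the number created is at most $2\Delta|\mathcal C|$. The expected total is therefore at most $4\Delta T|\mathcal C|/(n-1)$, which is $o(|\mathcal C|)$ by (1).

The total reaches $\varepsilon|\mathcal C|/8$ with probability at most $2^{-\varepsilon K/(8(\Delta+2))}\le n^{-5}$. Take a union bound over cuts, nodes and classes. Finally, for the classes in the lemma, $|\mathcal C|\le|P|+w\le2|P|$. ∎

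**Theorem 3.** *There are absolute constants $c,\eta>0$ with the following property. For every protocol of width $s$, every tree $G$ on $n$ nodes and every integer $T$ with*
$$\log n\le T\le c\,\frac{\sqrt{n/s}}{\log n},$$
*the active graph at time $T$ fails to be a copy of $G$ with probability at least $\eta$.*

*In particular, with polylogarithmic width, every prescribed spanning tree needs $\sqrt n/\mathrm{polylog}(n)$ time, whether the time bound is required in expectation or w.h.p.*

*Proof.* Call a schedule *good* if it is typical, satisfies Lemma 6, and has $\Gamma\cong G$. Call it *bad* if $\Gamma\not\cong G$.

Consider a good schedule at its critical cut. The bound on $T$ gives $j/(4\log n)\ge sK$. So by Lemma 4(b) some sparse class has at least $K$ busy ports. Choose the first such class in a fixed order of the states, and write $k=|X|$ and $N=|P|$.

For $x\in X$, let $Y_x$ be the set of $y\in P\setminus X$ such that moving the late edges of $x$ to $y$ gives a copy of $G$. Call $x$ *loose* if $|Y_x|\ge(1-\varepsilon)N$.

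Fewer than $k/2$ nodes are loose. Otherwise Lemma 5 would give a simple set containing at most $\varepsilon N$ nodes of $P$ and at least $k/16-1\ge k/20$ nodes of $X$, contrary to Lemma 6(a).

If $x$ is not loose, at least
$$\varepsilon N-k-\varepsilon N/4\ge\varepsilon N/2$$
nodes $y\in P\setminus X$ lie outside $Y_x$ and do not conflict with $x$. By Lemma 3, transposing $x$ and such a $y$ in the future gives a bad schedule. Thus every good schedule has at least $\varepsilon kN/4$ *switches* to bad schedules. Give each of these switches weight $1/(kN)$.

A switch preserves the past, $W$, the number of busy ports in each class, and the number of late edges at the critical cut and at every later cut. So the critical cut, the chosen class, $k$ and $N$ can all be read off the resulting bad schedule. The switch is undone by transposing a busy and a non-busy port of that class, and there are at most $kN$ ways to do so.

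Each bad schedule therefore receives weight at most $1$, and each good schedule sends weight at least $\varepsilon/4$. All schedules are equally likely, so
$$\Pr[\text{bad}]\ \ge\ \frac\varepsilon4\Pr[\text{good}]\ \ge\ \frac\varepsilon4\big(1-\Pr[\text{bad}]-O(1/n)\big).$$
We may take $\eta=\varepsilon/5$. ∎

### 4.3 The Number of Shapes

When the degrees are small, each individual shape is exponentially unlikely. The main step is the following lemma, proved in Appendix A.

**Lemma 7.** *Let $\Phi$ be a multigraph on $V$ together with $k$ non-isolated plugs. Partition the plugs into sets $X_1,\dots,X_s$, and let $P_1,\dots,P_s\subseteq V$ be disjoint sets with $|X_i|\le|P_i|/10$. Identify the plugs with nodes by independent uniform injections $X_i\to P_i$.*

*For every tree $G$ of maximum degree at most $D$, the result is isomorphic to $G$ with probability at most*
$$2^{O(s\log n)-\Omega(k/(D^3\log n))}.$$

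**Lemma 8.** *Let $G$ be connected, with maximum degree at most $D$ and with $n-1+r$ edges, where $r\le n$. The probability that the schedule is typical and $\Gamma\cong G$ is at most*
$$2^{O((s+T+r)\log n)-\Omega(n/(D^3T\log^2n))}.$$

*Proof.* Fix a cut and a set $U$ of at most $w$ nodes. There are $2^{O(T\log n)}$ choices. Condition on the past. Let $\mathcal E$ be the set of futures with $W=U$, with $\Gamma\cong G$, and with at least $j/(4\log n)$ busy ports in sparse classes.

Apply (2) to the group of all class-preserving permutations that fix $U$ pointwise. Given $\sigma\in\mathcal E$, split the busy ports of its sparse classes. Condition on the action of $\pi$ on the other classes, and move the ends of late edges in those classes accordingly. Call the resulting multigraph $\Phi$.

By Lemma 3, $\pi\sigma\in\mathcal E$ only if identifying each $x^+$ with $\pi x$ turns $\Phi$ into a copy of $G$. Fix a spanning tree $G_0$ of $G$. In that event, some $r$ edges of $\Phi$ can be deleted so that the identification gives a copy of $G_0$.

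There are at most $(2n)^r$ choices of these edges. For each choice, discard the at most $2r$ plugs that become isolated, and apply Lemma 7 with $k\ge j/(4\log n)-2r$. ∎

**Theorem 4.** *Let $T\ge\log n$ and $D^3T(s+T)\log^3n\le cn$. Suppose that a protocol of width $s$ has, at time $T$ and with probability at least $1/2$, an active graph in a family $\mathscr G$ of spanning trees of maximum degree at most $D$. Then*
$$|\mathscr G|\ge2^{\Omega(n/(D^3T\log^2n))}.$$

*Proof.* Apply Lemma 8 with $r=0$. By hypothesis, the negative term in its exponent dominates. Sum over $\mathscr G$ and use Lemma 4. ∎

For $D=3$ this matches Theorem 2 up to polylogarithmic factors in the exponent. Networks with many cycles need a different argument, given in Appendix B.

**Lemma 9.** *Let $T\ge\log n$ and $s^2T^{65}\le n$. There is an event $\mathcal T$ of probability $1-O(1/T)$ such that every connected $G$ with at least $n-1+n/T^8$ edges satisfies*
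$$\Pr[\mathcal T\text{ and }\Gamma\cong G]\le2^{-n/T^{20}}.$$

**Theorem 5.** *Let $T\ge\log n$ and $s^2T^{65}\le n$. For every protocol of width $s$ and every family $\mathscr G$ of connected spanning networks, the active graph at time $T$ lies in $\mathscr G$ with probability at most*
$$|\mathscr G|\,2^{-n/T^{20}}+O(1/T).$$

*In particular, if a protocol of width $n^{1/2-\Omega(1)}$ stabilises to a member of $\mathscr G$ in polylogarithmic time with probability at least $1/2$, then $|\mathscr G|\ge2^{n/\mathrm{polylog}(n)}$.*

*Proof.* Discard the schedules that are not typical or lie outside $\mathcal T$. The remaining schedules produce graphs of maximum degree at most $\Delta$.

Let $G\in\mathscr G$ have $n-1+r$ edges. If $r\ge n/T^8$, use Lemma 9. Otherwise use Lemma 8 with $D=\Delta$. Its exponent is then at most $O(n/T^7)-\Omega(n/T^6)\le-n/T^{20}$. Sum over $\mathscr G$. ∎

## 5 Conclusions

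For protocols of polylogarithmic width, the fastest prescribed spanning tree takes $\tilde\Theta(\sqrt n)$ time. In polylogarithmic time such protocols cannot avoid $2^{n/\mathrm{polylog}(n)}$ different connected outputs. The variety of trees produced by the protocols of [CMS20] is therefore largely forced.

Several questions remain open. The tree $G_n$ has a node of large degree, and we have not determined the best time for a prescribed *binary* tree. For prescribed networks with cycles, Theorem 5 gives a polynomial lower bound, but its exponent is far below $1/2$. Our protocols use knowledge of $n$, and uniform finite-state versions would be of interest. Finally, our lower bounds say nothing when all nodes hold distinct states. Can some prescribed connected network then be constructed in polylogarithmic time?

## Appendix

### A Proof of Lemma 7

We may assume that $k\ge128s$, since otherwise the bound is trivial. We may also assume that some identification gives $G$. Then $\Phi$ is a forest with $k+1$ components. Call the nodes of the sets $P_i$ *ports*, and call a port *used* if it receives a plug. We need two facts.

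*Fact 1.* Mark each element of a set of size $N\le n$ independently with probability $a/N$, where $a$ is an integer. The most likely number of marks is $a$, so it occurs with probability at least $1/(n+1)$. Given that it occurs, the marked set is uniform. Hence $s$ independent uniform subsets can be replaced by independent marks, at the cost of a factor $(n+1)^s$ in any upper bound on a probability.

*Fact 2.* Consider independent marks with probabilities $p_v\le1/2$ and $\sum p_v=\lambda$. A strictly increasing function of the marked set takes any given value with probability at most $1/\sqrt\lambda$.

To see this, first select each $v$ with probability $2p_v$. Then mark each of the $J$ selected elements with probability $1/2$. A level set of the function is an antichain, so by Sperner's theorem its conditional probability is at most $(J+1)^{-1/2}$. Also
$$\mathbb E\frac1{J+1}=\int_0^1\mathbb E\,\xi^J\,d\xi\le\int_0^1e^{-2\lambda(1-\xi)}d\xi\le\frac1{2\lambda}.$$
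Jensen's inequality gives the claim.

**Step 1: many components are pendant.** At least $k/2$ components of $\Phi$ contain at most one plug. Mark each port of $P_i$ with probability $|X_i|/|P_i|$. These probabilities sum to $k$.

A component whose probabilities sum to $\lambda$ has no mark with probability at least $4^{-\lambda}$. By convexity, the expected number of unmarked components with at most one plug is at least $(k/2)4^{-2}=k/32$. Components are marked independently. By the lower-tail Chernoff bound and Fact 1, except with probability $(n+1)^se^{-k/256}$, at least $k/64$ components have at most one plug and no used port.

If the result of the identification is connected, each of these components has exactly one plug. Call them *pendant*.

**Step 2: a fixed host.** Declare each component with exactly one plug a *guest*, independently with probability $1/2$. Call an index $i$ *roomy* if at least $|X_i|$ unused ports of $P_i$ lie outside all guests. Let $\Lambda$ be the set of plugs that

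- belong to a guest with no used port,
- are identified with a port outside all guests, and
- have a roomy index.

Fix an identification with at least $k/64$ pendant components. Ignore any pendant component that contains more than half of the unused ports of its own plug's index. At most $s\le k/128$ are ignored.

Consider any other pendant component, with its plug in $X_i$. At least $4|X_i|$ unused ports of $P_i$ lie outside it. Its plug lies in $\Lambda$ if three independent events occur:

- it is a guest;
- the component it is attached to is not a guest;
- at least half of the unused ports of $P_i$ outside these two components lie outside all guests.

Each event has probability at least $1/2$, the last by symmetry. Hence $\mathbb E|\Lambda|\ge k/1024$. Since $|\Lambda|\le k$, we have $|\Lambda|\ge k/2048$ with probability at least $1/2048$.

At the cost of a constant factor, it therefore suffices to fix the guests and bound the probability that the result is $G$ and $|\Lambda|\ge k/2048$.

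Condition on $\Lambda$ and on the ports of all plugs outside $\Lambda$. Call a port *available* if it lies outside all guests and is not used by one of those plugs. Every placement of $\Lambda$ on available ports of the right indices gives the same set $\Lambda$. So this placement is uniform. By roominess, $P_i$ has at least $2|\Lambda\cap X_i|$ available ports.

Remove the components of the plugs in $\Lambda$, and identify all other plugs with their ports. If $G$ is still a possible result, what remains is a fixed tree $H$ of maximum degree at most $D$. Onto $H$ we hang $m=|\Lambda|$ rooted trees, each of which adds at least one node.

**Step 3: hanging trees on the host.** For each $i$, put the trees of $\Lambda\cap X_i$ in a queue in uniformly random order, and condition on this order. Extend each queue indefinitely with single edges.

Give the available ports of $P_i$ equal *weights* summing to $|\Lambda\cap X_i|$. Each weight is at most $1/2$. Mark each port independently, with probability equal to its weight. Scan the ports in any fixed order, and give each marked port the next tree in its queue.

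Given the correct numbers of marks, this is the uniform placement, whatever the scanning order. By Fact 1 it suffices to bound the probability of $G$ in this model, for one order of our choice.

Put $b=4D^2$. A *block* is a set of ports of total weight at least $b$ that is scanned consecutively. Given all earlier marks, the number of nodes hung on a block is a strictly increasing function of its marks. By Fact 2,
$$\text{this number takes any given value with probability at most }1/(2D).\tag{4}$$

We may assume $m\ge b$, since otherwise the bound is trivial. Root $H$ anywhere. Let $H'$ be the subtree formed by the nodes whose own subtree has weight at least $b$. Let $q$ be the number of *lowest* nodes of $H'$, those with no child in $H'$. We give two bounds.

*First bound.* Use the $q$ disjoint subtrees of the lowest nodes as blocks. Scan all other ports first, and condition on their marks. Choose the image of the root in $G$, in one of $n$ ways.

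There are then at most $D^{q-1}$ possibilities for the sequence of rooted shapes of the $q$ subtrees, including what is hung on them. We prove this by induction over $H'$. At a node with $d\ge1$ children in $H'$, all other branches are fixed. So the rooted shape at that node determines the multiset of shapes of these $d$ children. They can be assigned to the children in at most $d!\le D^{d-1}$ ways, and the exponents $d-1$ sum to $q-1$.

By (4), the probability of $G$ is at most
$$nD^{q-1}(2D)^{-q}\le n2^{-q}.$$

*Second bound.* An embedding of $H'$ in $G$ is determined by the images of the root and the $q$ lowest nodes. So there are at most $n^{q+1}$ embeddings.

Deleting the edges of $H'$ divides $H$ into pieces, each of weight at most $Db+1/2\le2Db$. If an isomorphism to $G$ extends a given embedding, that embedding determines the number of nodes hung on each piece. Group the pieces greedily into at least $m/(3Db)-1$ blocks. By (4), the probability of $G$ is at most
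$$n^{q+1}2^{1-m/(3Db)}.$$

Use the first bound if $q\ge m/(6Db\log n)$, and the second otherwise. In both cases the probability is at most $2n\cdot2^{-m/(24D^3\log n)}$. Since $m\ge k/2048$, the lemma follows. ∎

### B Proof of Lemma 9

Divide the schedule into at most $T^{11}$ consecutive *windows*, each of at most $\ell=\lceil n/T^{10}\rceil$ steps. Call a step *solitary* if neither of its nodes takes part in another step of its window, and its pair is scheduled nowhere else in the schedule.

The expected number of non-solitary steps is at most $4T\ell+3T^2=O(n/T^9)$. Let $\mathcal T$ be the event that there are at most $n/(2T^8)$ of them and that Lemma 4(a) holds. By Markov's inequality, $\Pr[\mathcal T]=1-O(1/T)$. We may assume that $G$ has at most $M$ edges and maximum degree at most $\Delta$.

Put $h=\lceil n/T^{20}\rceil$. For a set $I$ of $h$ steps in one window, let $\mathcal E_I$ be the event that

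- $\Gamma\cong G$,
- every step in $I$ is solitary and activates its edge, and
- the graph $H$ obtained from $\Gamma$ by deleting these $h$ edges is connected.

Suppose that $\mathcal T$ holds and $\Gamma\cong G$. At least $n/T^8$ edges lie outside a spanning tree of $\Gamma$, and at least half of them are activated in solitary steps. Some window contains $h$ of these steps. So some $\mathcal E_I$ holds.

Fix $I$. Among the schedules in which $I$ involves $2h$ distinct nodes, permuting the initiators of the steps in $I$ gives orbits of size $h!$. We count the members of one orbit that lie in $\mathcal E_I$.

*Determining $H$.* First record, for each step in $I$, the state of its initiator just before that step. This is the initiator's state at the start of the window, where the configuration is common to the orbit. So there are at most $s^h$ records.

The record determines the evolution of all other nodes during the window, and the state produced for the initiator in each step of $I$. These produced states are all present at the end of the window, so they take at most $s$ values. Record also which of them each initiating node holds at the end of the window, in at most $s^h$ ways.

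Two members of $\mathcal E_I$ in the orbit with the same records have the same node states at the end of the window. No pair used in $I$ by either member is scheduled outside $I$. So the two members have the same graph $H$.

*Determining the deleted edges.* Let $S$ be the set of the $2h$ nodes involved in $I$. For each member, choose an isomorphism $\varphi:\Gamma\to G$, and record the image $J$ of the $h$ deleted edges. There are at most $\binom Mh$ choices of $J$. Given $J$, the restriction $\varphi|_S$ determines the deleted edges, and hence the member.

Now $\varphi$ is an isomorphism from $H$ to $G-J$ that maps $S$ onto the endpoints of $J$. So the number of possible restrictions is at most the order of the group induced on $S$ by the automorphisms of $H$ that preserve $S$.

The graph $H$ is connected and has maximum degree at most $\Delta$. Fix one node of $S$, and then fix the other nodes of $H$ one at a time in breadth-first order. After the first node, each stabiliser has index at most $\Delta$ in the previous one. So the order of a point stabiliser in the induced group has no prime factor above $\Delta$. This order also divides $(2h)!$.

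By Legendre's formula and Mertens' estimate, the induced group therefore has order at most
$$2h\prod_{p\le\Delta,\ p\text{ prime}}p^{2h/(p-1)}\le2h\,(C\Delta)^{2h}.$$

*Summing.* There are at most $\binom Mh\le(eT^{21})^h$ sets $I$. Using $s^2T^{65}\le n$, we obtain
$$
\Pr[\mathcal T\text{ and }\Gamma\cong G]\ \le\ \binom Mh^2\,\frac{s^{2h}\cdot2h\,(C\Delta)^{2h}}{h!}\ \le\ 2h\left(\frac{O(s^2T^{64})}{n}\right)^{h}\ \le\ 2h\left(\frac{O(1)}{T}\right)^h\ \le\ 2^{-h}.
$$
∎
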